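\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Intra-/Inter-class Diversity Bound\\ for Supervised Pre-training: A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The value of a supervised pre-training dataset depends both on how many classes it has and on how many samples each class has. Zhang, Wang, Hu, Koh and Ratner (2023) bound the downstream excess risk in terms of these two numbers. In this work, we give a short proof of their theorem under the same assumptions and with smaller constants. The only theorem it imports is McDiarmid's inequality. It needs neither Slepian's lemma nor a Gaussian-complexity generalization bound, and one estimate covers both training stages. The proof also closes two gaps in the original derivation of the constants. As a by-product, we show that the number of samples per class can be replaced in the bound by the total number of samples, up to a factor of $\sqrt2$.
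\end{abstract}

\section{Introduction}

A common way to build a classifier is to learn a feature extractor on a large labeled dataset, freeze it, and fit a new head on the task of interest. Zhang et al.~\cite{zhang} ask how the outcome depends on the number of pre-training classes $K$ (inter-class diversity) and the number of samples per class $n$ (intra-class diversity). Their main theorem~\cite[Theorem 3.1]{zhang} bounds the downstream excess risk by an explicit expression of the form
\begin{equation}\label{eq:shape}
\frac{A}{\sqrt n}+\frac{B}{\sqrt K}+\frac{C}{\sqrt N}+D,\qquad N=nK.
\end{equation}

We prove this theorem from first principles. The data are drawn in three stages: the classes, the pre-training samples, and the downstream samples. We apply McDiarmid's inequality once per stage. This leaves one expectation to estimate, which we do by flipping signs and then exchanging signs for Gaussian vectors, one at a time. Both devices are known (Section~\ref{sec:rw}), and we prove both in a few lines.

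The contributions of this paper are the following:
\begin{itemize}[leftmargin=0.5cm]
\item We give a complete proof of the main theorem of~\cite{zhang} that keeps only one of the four results imported by the original proof;
\item We obtain the constants stated in~\cite{zhang}, which the original argument does not quite deliver, and improve them slightly (Theorem~\ref{thm1});
\item We show separately that the same assumptions give a bound without the term $A/\sqrt n$ (Theorem~\ref{thm2}).
\end{itemize}

\section{Observations on the Original Proof}
\label{sec:obs}

\textbf{Structure.}
The proof in~\cite{zhang}, which is the only earlier one we know of, splits the pre-training error into three terms. It bounds them with a Gaussian-complexity generalization bound, Slepian's lemma and Hoeffding's inequality. It then applies McDiarmid's inequality to each of two transfer coefficients, and uses the first three tools again for the downstream task. In total it controls six events, where we will control three.

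\textbf{Constants.}
Two points need care in a proof of the theorem as stated.
1) \textbf{Confidence level:} the six events give $\log(6/\delta)$ throughout, while one term of the statement has $\log(4/\delta)$.
2) \textbf{Gaussian symmetrization:} the proof bounds a uniform deviation over $m$ samples by \emph{twice} the Gaussian average of the loss class, plus $O(m^{-1/2})$. The factor $2$ is valid for random signs, but not in general for Gaussians. For example, take uniform samples from $[0,1]$ and the indicators of complements of sets with at most $m$ points. The uniform deviation is $1$, while twice the Gaussian average is $\sqrt{2/\pi}<1$. The textbook repair costs a factor $\sqrt{\pi/2}$, which raises the stated coefficient $2\sqrt2$ to $2\sqrt\pi$.

\textbf{The idea.}
The usual symmetrization introduces $2m$ samples and then splits them into two halves, so it pays for the complexity of $m$ samples twice. We keep the $2m$ samples together and pay $\sqrt{2m}$ in place of $2\sqrt m$. This saving exceeds the cost of passing to Gaussians, and the coefficient becomes $\sqrt{2\pi}<2\sqrt2$.

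\section{Theoretical Understanding}

We first fix the setting, which is that of~\cite{zhang}. We then state the bound and check that it contains the original one. The last subsection gives the by-product.

\subsection{Setup and notations}

\textbf{Dataset.}
Inputs lie in $\mX=\mathbb{R}^{d_1}$. The pre-training dataset $S^p$ has $N$ examples with labels in $[K]$ and is drawn from a law $\mP$ described below. The downstream dataset $S^d$ is independent of the pre-training data. It has $\tilde N$ i.i.d.\ examples from a distribution $\tilde\mP$ on $\mX\times[\tilde K]$.

\textbf{Model.}
A model is a composition $g=f\circ h$. The feature extractor $h:\mX\to\mathbb{R}^{d_2}$ belongs to a class $\mH$. The head $f$ belongs to a class $\mF$ of maps into $\mathbb{R}^K$ for pre-training, and to a class $\tilde\mF$ of maps into $\mathbb{R}^{\tilde K}$ downstream.

\textbf{Loss.}
The cross-entropy loss is $\ell(u,y)=\log\sum_j e^{u_j}-u_y\ge0$. For an example $z=(x,y)$ we write $\ell_g(z)=\ell(g(x),y)$. The symbols $\sigma,\sigma_1,\sigma_2,\dots$ denote standard Gaussian vectors of the same dimension as $g(x)$, independent of each other and of everything else.

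\begin{assumption}\label{as:loss}
There are constants $M_\ell$ and $G$ such that the following holds for $\mG=\mF\circ\mH$ and for $\mG=\tilde\mF\circ\mH$. We have $\ell_g(z)\le M_\ell$ for all $g\in\mG$ and all $z$. For every $m\in\mathbb N$ and every distribution $Q$ on $\mX$, with $x_1,\dots,x_m$ i.i.d.\ from $Q$,
\[
\E\sup_{g\in\mG}\sum_{i=1}^m\langle\sigma_i,g(x_i)\rangle\le G\sqrt m .
\]
\end{assumption}

\textbf{Risks and minimizers.}
Let $\bar\mR_p(g)$ and $\bar\mR_d(g)$ be the averages of $\ell_g$ over $S^p$ and $S^d$. Let $\mR_p(g)$ and $\mR_d(g)$ be their expectations under $\mP$ and $\tilde\mP^{\tilde N}$. The risks of a feature extractor are $\mR_p(h)=\min_{f\in\mF}\mR_p(f\circ h)$ and $\mR_d(h)=\min_{f\in\tilde\mF}\mR_d(f\circ h)$. The excess risks, of a model or of a feature extractor, are
\[
\mE_p(\cdot,\mP)=\mR_p(\cdot)-\min_{h\in\mH}\mR_p(h),\qquad
\mE_d(\cdot,\tilde\mP)=\mR_d(\cdot)-\min_{h\in\mH}\mR_d(h).
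\]
Pre-training returns a minimizer $f_{S^p}\circ h_{S^p}$ of $\bar\mR_p$ over $\mF\circ\mH$. The downstream head $f_{S^d}$ minimizes $\bar\mR_d(f\circ h_{S^p})$ over $f\in\tilde\mF$. As in~\cite{zhang}, minima are taken to be attained and all random quantities to be measurable.

\subsection{The intra-/inter-class diversity bound}

\textbf{Data generation process.}
Let $\mD$ be a distribution over distributions on $\mX$.
\begin{itemize}[leftmargin=0.5cm]
\item Draw the classes $\mP_1,\dots,\mP_K$ independently from $\mD$;
\item Given the classes, draw $n$ inputs from each $\mP_i$, all independently, and give them the label $i$. These $N=nK$ examples form $S^p$, and $\mP$ is their law given the classes.
\end{itemize}

\begin{assumption}\label{as:transfer}
There are coefficients $\nu_0(\mP),\nu_1(\mP)\ge0$ such that
\[
\mE_d(h,\tilde\mP)\le\nu_1(\mP)\,\mE_p(h,\mP)+\nu_0(\mP)\qquad\text{for all }h\in\mH .
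\]
For $j\in\{0,1\}$ there are constants $M_j$, $C_j$ and $\nu_j(\mD)$ such that replacing one class changes $\nu_j(\mP)$ by at most $M_j/K$, and $|\E\,\nu_j(\mP)-\nu_j(\mD)|\le C_j/\sqrt K$. All of these may depend on $\tilde\mP$.
\end{assumption}

These are Assumptions 1 and 2 of~\cite{zhang}. In three places the notation of that paper is loose, and we follow the reading used in its proof: the downstream empirical risk is an average, the complexity bound covers both classes of heads, and the replaced class may be any one of the $K$.

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:eps}
t=\log\frac3\delta>1,\qquad
\varepsilon_m=4M_\ell\sqrt{\frac{t}{2m}}+\frac{\sqrt{2\pi}\,G}{\sqrt m}.
\end{equation}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as:loss} and~\ref{as:transfer}, with probability at least $1-\delta$ over the classes and the two datasets,
\begin{equation}\label{eq:main}
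\mE_d(f_{S^d}\circ h_{S^p},\tilde\mP)\le
\left(\nu_1(\mD)+M_1\sqrt{\frac{t}{2K}}+\frac{C_1}{\sqrt K}\right)\varepsilon_n
+\nu_0(\mD)+M_0\sqrt{\frac{t}{2K}}+\frac{C_0}{\sqrt K}+\varepsilon_{\tilde N}.
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:proof1}.

\paragraph{Recovering the original theorem.}
The bound stated in~\cite[Theorem 3.1]{zhang} is
\begin{align*}
&\left(\nu_1(\mD)+M_1\sqrt{\frac{\log\frac4\delta}{2K}}+\frac{C_1}{\sqrt K}\right)
\left(5M_\ell\sqrt{\frac{\log\frac6\delta}{2n}}+\frac{2\sqrt2\,G}{\sqrt n}\right)\\
&\qquad+\nu_0(\mD)+M_0\sqrt{\frac{\log\frac6\delta}{2K}}+\frac{C_0}{\sqrt K}
+5M_\ell\sqrt{\frac{\log\frac6\delta}{2\tilde N}}+\frac{2\sqrt2\,G}{\sqrt{\tilde N}}.
\end{align*}
It dominates the right side of~\eqref{eq:main} term by term. Indeed, $t<\log\frac4\delta<\log\frac6\delta$ and $\sqrt{2\pi}<2\sqrt2$, and the first factor is non-negative because $\nu_1(\mD)+C_1/\sqrt K\ge\E\,\nu_1(\mP)\ge0$. So Theorem~\ref{thm1} implies the original theorem for all $n$, $K$, $\tilde N$ and $\delta$.

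\subsection{When the classes are pooled: a contrasting bound}

Like the original proof, ours treats the pre-training classes one at a time, which is why $n$ appears in~\eqref{eq:main}. Since Assumption~\ref{as:loss} holds for every $Q$ and $m$, one extra step lets us treat them together.

\begin{theorem}\label{thm2}
Theorem~\ref{thm1} remains true with $\varepsilon_n$ replaced by $\sqrt2\,\varepsilon_N$.
\end{theorem}

The proof is in Appendix~\ref{app:proof2}. Theorem~\ref{thm1} does not depend on it.

\textbf{Discussion.}
Zhang et al.\ obtain an optimal ratio $K/n=B^2/A^2$ by minimizing~\eqref{eq:shape} at fixed $N$, with the constants held fixed as $K$ varies. Under that convention the bound of Theorem~\ref{thm2} has $A=0$ and decreases in $K$. The interior optimum therefore depends on which upper bound is minimized. This does not affect the trade-off measured in their experiments. It suggests that an explanation should track how the constants grow with $K$. For instance $M_\ell\ge\log K$, since some label always has predicted probability at most $1/K$.

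\section{Related Work}
\label{sec:rw}

We review the sources of the theorem and of the tools in our proof.
First, on transfer bounds, \cite{tripuraneni} and~\cite{zhao} control the downstream excess risk through the pre-training error and a diversity condition. In their settings the rates already involve the total pre-training sample size, as in Theorem~\ref{thm2}.
Second, on contraction, Lemma~\ref{lem:swap} and its proof are the Gaussian case of Maurer's vector-contraction argument~\cite[Theorem 3 and Lemma 7]{maurer}, which extends a method of Meir and Zhang~\cite{meir}. Maurer also points out that it can replace Slepian's inequality in learning theory.
Third, on symmetrization, the comparison of balanced and independent signs is due to Bartlett and Mendelson~\cite[Lemma 3]{bartlett} and was sharpened in~\cite[Theorem 3]{tolstikhin}. Ghost samples and the use of McDiarmid's inequality on a supremum are standard~\cite{bartlett,mohri}.
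The closest work is~\cite{zhang}, from which we keep the class-by-class bound on the supremum and the concentration of the transfer coefficients. Our contribution is the shorter route, together with the observation that the undivided double sample lets these elementary tools reach the stated constants.

\section{Conclusion}

We proved the intra-/inter-class diversity bound of Zhang et al.\ from one estimate for empirical risk minimization and one use of McDiarmid's inequality per sampling stage. The argument needs no Gaussian comparison theorem and gives smaller constants. With one more step, it gives a pre-training rate in the total number of samples.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm1}}
\label{app:proof1}

We use \textbf{McDiarmid's inequality}~\cite{mcdiarmid}: if $\Psi$ is a function of $r$ independent variables, and changing any one of them changes $\Psi$ by at most $c$, then $\Psi\le\E\Psi+c\sqrt{rt/2}$ with probability at least $1-e^{-t}$. With $t$ as in~\eqref{eq:eps}, we have $e^{-t}=\delta/3$.

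In the two lemmas, $\mG$ is a fixed non-empty subset of $\mF\circ\mH$ or of $\tilde\mF\circ\mH$, and suprema run over $g\in\mG$. Such a subset inherits both bounds of Assumption~\ref{as:loss}.

\begin{lemma}\label{lem:swap}
For fixed examples $z_i=(x_i,y_i)$ and independent uniform signs $s_i\in\{\pm1\}$,
\[
\E\sup_g\sum_{i=1}^r s_i\,\ell_g(z_i)\le\sqrt\pi\;\E\sup_g\sum_{i=1}^r\langle\sigma_i,g(x_i)\rangle .
\]
\end{lemma}

\begin{proof}
Fix $z=(x,y)$ and put $U_g=\sqrt\pi\,\langle\sigma,g(x)\rangle$. The gradient of $\ell(\cdot,y)$ is $p-e_y$ for a probability vector $p$, so its Euclidean norm is at most $\sqrt2$. Since $\E|\langle\sigma,v\rangle|=\sqrt{2/\pi}\,\|v\|$,
\[
\ell_g(z)-\ell_{g'}(z)\le\sqrt2\,\|g(x)-g'(x)\|=\E|U_g-U_{g'}|.
\]
Hence, for any real numbers $(a_g)$ and a uniform sign $s$,
\begin{align*}
2\,\E\sup_g\big(a_g+s\,\ell_g(z)\big)
&=\sup_{g,g'}\big(a_g+a_{g'}+\ell_g(z)-\ell_{g'}(z)\big)\\
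&\le\E\sup_{g,g'}\big(a_g+a_{g'}+|U_g-U_{g'}|\big)
=2\,\E\sup_g\big(a_g+U_g\big).
\end{align*}
For the last equality, drop the absolute value by the symmetry between $g$ and $g'$, and use that $-\sigma$ has the same law as $\sigma$. Now replace the $r$ terms of the sum one at a time, each time conditioning on the other terms and taking $a_g$ to be their sum.
\end{proof}

\begin{lemma}\label{lem:erm}
Let a sample consist of $k$ independent groups, each made of $m$ i.i.d.\ examples from its own distribution. Let $\bar\mR(g)$ be the average of $\ell_g$ over the sample, let $\mR(g)=\E\bar\mR(g)$, and let $\hat g$ minimize $\bar\mR$ over $\mG$. For any fixed $g^*\in\mG$, we have $\mR(\hat g)-\mR(g^*)\le\varepsilon_m$ with probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
\textbf{Step I. One group.}
Let $z_1,\dots,z_{2m}$ be i.i.d.\ from the distribution of one group. For $s\in\{\pm1\}^{2m}$ put
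\[
T(s)=\E\sup_g\sum_{i=1}^{2m}s_i\,\ell_g(z_i),\qquad
\Delta=\E\sup_g\sum_{i=1}^{m}\big(\E\ell_g(z_i)-\ell_g(z_i)\big).
\]
If $\sum_i s_i=0$, then $\Delta\le T(s)$, as we see by moving the expectation over the $m$ examples with a plus sign inside the supremum. Any $s$ can be balanced by $\frac12|\sum_i s_i|$ flips, and each flip changes $T$ by at most $2M_\ell$. So $\Delta\le T(s)+M_\ell|\sum_i s_i|$ for every $s$. Average this over uniform $s$. By Lemma~\ref{lem:swap}, Assumption~\ref{as:loss} and $\E(\sum_i s_i)^2=2m$,
\[
\Delta\le(\sqrt\pi\,G+M_\ell)\sqrt{2m}.
\]

\textbf{Step II. The whole sample.}
Since $\bar\mR(\hat g)\le\bar\mR(g^*)$,
\[
\mR(\hat g)-\mR(g^*)\le\Phi:=\sup_g\big(\mR(g)-\bar\mR(g)\big)+\big(\bar\mR(g^*)-\mR(g^*)\big).
\]
The second term has mean zero. The first is at most the average of the corresponding suprema for the $k$ groups, so Step I gives $\E\Phi\le(\sqrt\pi\,G+M_\ell)\sqrt{2/m}$. Changing one example changes $\Phi$ by at most $2M_\ell/(km)$. By McDiarmid's inequality and $t>1$, with probability at least $1-\delta/3$,
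\begin{equation}\label{eq:phi}
\Phi\le\E\Phi+M_\ell\sqrt{\frac{2t}{km}}\le\frac{\sqrt{2\pi}\,G}{\sqrt m}+2M_\ell\sqrt{\frac{2t}{m}}=\varepsilon_m .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Each of the next three bounds fails with probability at most $\delta/3$.

\textbf{Step I. The classes.}
Replacing one class changes $V=\nu_1(\mP)\,\varepsilon_n+\nu_0(\mP)$ by at most $(M_1\varepsilon_n+M_0)/K$. By McDiarmid's inequality,
\[
V\le\E V+(M_1\varepsilon_n+M_0)\sqrt{\frac{t}{2K}} .
\]

\textbf{Step II. The pre-training samples.}
Condition on the classes. Apply Lemma~\ref{lem:erm} to $\mF\circ\mH$ with $K$ groups of size $n$, taking $g^*$ to minimize $\mR_p$. Since $\mR_p(h_{S^p})\le\mR_p(f_{S^p}\circ h_{S^p})$, we get
\[
\mE_p(h_{S^p},\mP)\le\varepsilon_n .
\]

\textbf{Step III. The downstream samples.}
Condition on $S^p$. Apply Lemma~\ref{lem:erm} to $\tilde\mF\circ\{h_{S^p}\}$ with one group of size $\tilde N$, taking $g^*$ to minimize $\mR_d$ over this class. We get
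\[
\mE_d(f_{S^d}\circ h_{S^p},\tilde\mP)\le\mE_d(h_{S^p},\tilde\mP)+\varepsilon_{\tilde N}.
\]

With probability at least $1-\delta$ all three bounds hold. Assumption~\ref{as:transfer} and Step II then give $\mE_d(h_{S^p},\tilde\mP)\le V$, so
\[
\mE_d(f_{S^d}\circ h_{S^p},\tilde\mP)\le\E V+(M_1\varepsilon_n+M_0)\sqrt{\frac{t}{2K}}+\varepsilon_{\tilde N}.
\]
Substituting $\E\,\nu_j(\mP)\le\nu_j(\mD)+C_j/\sqrt K$ in $\E V$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\label{app:proof2}

\begin{proof}
Suprema now run over $g\in\mF\circ\mH$.

\textbf{Step I. Fixed inputs.}
Fix $x_1,\dots,x_N$ and let $W=\E\sup_g\sum_{i=1}^N\langle\sigma_i,g(x_i)\rangle$. Draw $r$ independent uniform indices from $[N]$, and let $r_i$ count the occurrences of $i$. A sum of $r_i$ independent standard Gaussian vectors has the law of $\sqrt{r_i}\,\sigma_i$. So Assumption~\ref{as:loss}, with $Q$ the empirical distribution of the $x_i$, and convexity of the supremum give
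\[
G\ge\E\sup_g\sum_{i=1}^N\sqrt{r_i/r}\;\langle\sigma_i,g(x_i)\rangle\ge W\cdot\E\sqrt{r_1/r}.
\]
As $r\to\infty$, the last expectation tends to $1/\sqrt N$ by the law of large numbers and bounded convergence. Hence $W\le G\sqrt N$.

\textbf{Step II. The pooled sample.}
Condition on the classes. Let $z_1,\dots,z_N$ be the examples of $S^p$, and let $z'_1,\dots,z'_N$ be an independent copy. Exchanging $z_i$ with $z_i'$ preserves their joint law. So, with independent uniform signs $s_i$,
\[
N\,\E\sup_g\big(\mR_p(g)-\bar\mR_p(g)\big)
\le\E\sup_g\sum_{i=1}^N s_i\big(\ell_g(z_i')-\ell_g(z_i)\big)
\le2\,\E\sup_g\sum_{i=1}^N s_i\,\ell_g(z_i)
\le2\sqrt\pi\,G\sqrt N,
\]
where the last inequality uses Lemma~\ref{lem:swap} and Step I. For the pre-training sample, the first inequality of~\eqref{eq:phi} therefore gives
\[
\mE_p(h_{S^p},\mP)\le\Phi\le\frac{2\sqrt\pi\,G}{\sqrt N}+M_\ell\sqrt{\frac{2t}{N}}\le\sqrt2\,\varepsilon_N
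\]
with probability at least $1-\delta/3$. This replaces Step II in the proof of Theorem~\ref{thm1}. The rest of that proof uses only that $\varepsilon_n$ is a non-negative constant, so it holds with $\sqrt2\,\varepsilon_N$ in its place.
\end{proof}

\end{document}
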